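# Cyclic Monotonicity Of Finite Order Gives No Noise-Optimal Acceleration Of The Extragradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a monotone variational inequality on a ball of radius $R$, whose operator satisfies $\|G(x)-G(y)\|\le L\|x-y\|+\varrho$ and is evaluated with noise of variance $\sigma^2$. After $N$ evaluations the extragradient method has gap $O(LR^2/N+(\varrho+\sigma)R/\sqrt N)$. For gradients of convex functions, acceleration replaces the first term by $LR^2/N^2$ and leaves the second unchanged. We prove that no such improvement of the exponent survives for operators that are cyclically monotone of a finite order $n$, however large. For every $a>1$, a dimension-free guarantee with first term $LR^2/N^a$ must lose a power of $N$ in the second term. This holds for all randomized methods with bounded queries, both for exactly evaluated uniformly continuous operators and for Lipschitz operators with unbiased noise. For $\nu$-Hölder operators and fixed $n$, the optimal exponent is $\frac{1+\nu}2+o(\nu)$ as $\nu\to0$, while gradients allow $\frac{1+3\nu}2$. The obstruction is nonlinear: the sum of a linear $n$-cyclically monotone operator and a convex gradient admits $a=2-2/n$ with no loss.

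**Key words.** Equilibrium problem; variational inequality; 2-monotone bifunction; cyclic monotonicity; uniformly continuous operator; oracle complexity.

**AMS Subject Classification:** 47H05, 47J20, 65K15, 90C60.

## 1 Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. Given bifunctions $T,\psi:C\times C\to\mathbb R$ and an operator $G:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$T(x,y)+\psi(y,x)-\psi(x,x)+\langle G(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
For $T=\psi=0$ it becomes the variational inequality
$$\langle G(x),y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$

Bnouhachem [6] recently studied an inertial extragradient scheme for (1.1), coupled with a fixed point problem. Two of the hypotheses in [6] motivate the present work. The first is that $G$ is only uniformly continuous. By a lemma of Vanderbei [23], this means that for every $\varrho>0$ there is an $L$ with
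$$\|G(x)-G(y)\|\le L\|x-y\|+\varrho,\quad\forall x,y\in H.\tag{1.3}$$
The second is that $T$ is 2-monotone: $T(x,y)+T(y,z)+T(z,x)\le0$. For $T(x,y)=\langle G(x),y-x\rangle$, this is the case $n=3$ of *$n$-cyclic monotonicity*,
$$\sum_{i=1}^n\langle G(x^i),x^i-x^{i+1}\rangle\ge0\quad\text{whenever }x^{n+1}=x^1.\tag{1.4}$$
Condition (1.4) becomes stronger as $n$ grows. For $n=2$ it is monotonicity, and a continuous operator satisfies it for all $n$ exactly when it is the gradient of a convex function [21]. In [6], as in [22], the three-point inequality is imposed on the part of the problem that is handled by a resolvent. We ask what it is worth when the evaluated operator itself satisfies it.

The two ends of this scale are well understood. Let $C$ be the closed ball of radius $R$ about the origin, and measure accuracy by
$$\operatorname{gap}(x)=\sup_{y\in C}\langle G(y),x-y\rangle,\qquad x\in C.$$
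Assume (1.3), and allow unbiased noise of variance at most $\sigma^2$. For monotone $G$, the extragradient method [14] with averaging attains, after $N$ evaluations,
$$\mathbb E\operatorname{gap}=O\Big(\frac{LR^2}{N}+\frac{(\varrho+\sigma)R}{\sqrt N}\Big),\tag{1.5}$$
as shown by Juditsky, Nemirovski and Tauvel [12]. For convex gradients, Lan [15] obtained
$$\mathbb E\operatorname{gap}=O\Big(\frac{LR^2}{N^2}+\frac{(\varrho+\sigma)R}{\sqrt N}\Big).\tag{1.6}$$
The second term has the classical optimal order for nonsmooth and stochastic problems [19]. We call a guarantee with this second term *noise-optimal*. For $\nu$-Hölder operators the corresponding rates are $N^{-(1+\nu)/2}$ [17] and $N^{-(1+3\nu)/2}$ [18].

Earlier work suggests a gradual passage from (1.5) to (1.6). A linear $n$-cyclically monotone operator has its numerical range in a sector of half-angle $\pi/n$ [2]. Spectral restrictions give intermediate accelerated rates for linear systems [20] and, locally, for smooth games [3]. Acceleration is also possible when a gradient part and a monotone part have separate oracles [7, 16].

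We prove that there is no gradual passage. The following statements concern dimension-free guarantees for randomized methods with bounded queries, and $n$ is any finite order.

1. For every $a>1$ there is $c>0$ such that no method guarantees
$$\mathbb E\operatorname{gap}=O\Big(\frac{LR^2}{N^a}+\frac{(\varrho+\sigma)R}{N^{1/2-c}}\Big).$$
This remains true if only $\sigma=0$ is considered, or if only $\varrho=0$ is considered (Theorem 4.1). Hence the best exponent in a noise-optimal guarantee is exactly $1$ for every finite $n$, although gradients allow $2$.

2. For $\nu$-Hölder operators the optimal exponent is $\frac{1+\nu}2+o(\nu)$ as $\nu\to0$ (Theorem 4.2 and Corollary 5.1). Of the extra exponent $\nu$ available for gradients, only a vanishing fraction can be retained.

3. If $G$ is the sum of a linear $n$-cyclically monotone operator and a convex gradient, a noise-optimal guarantee holds with $a=2-2/n$. The method does not need to know the decomposition (Theorem 5.1).

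The classical hard instances are affine operators or convex gradients [10, 19]. By the third statement, no $n$-cyclically monotone instance of these types, and no sum of them, can prove the first two when $n\ge3$. Our main contribution is a new instance. It is built from logarithmic barriers on a binary tree, which are switched on and off by a smoothed binary search.

The closest earlier limitation on acceleration is due to Devolder, Glineur and Nesterov [9], who showed that fast methods must accumulate the errors of an adversarial inexact oracle. That effect is compatible with (1.6). Here the oracle is exact or unbiased, and the loss comes from the absence of a potential.

We make no claim about the problem restricted to $\varrho=\sigma=0$, and we do not determine the exact exponent for a fixed $\nu$. The constant $c$ is explicit but very small.

## 2 Preliminaries

We first fix the computational model.

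**Assumption 2.1** *A method is given a budget $N\ge2$, the ball $C$, and the parameters of the problem class.*

*$(A_1)$ It makes at most $N$ oracle calls and returns a point $\bar x\in C$. Each query, and the output, is a measurable function of the earlier answers and a random seed.*

*$(A_2)$ All queries lie in a ball about the origin. Its radius may depend on $N$, $R$ and the parameters, but not on $\dim H$.*

*$(A_3)$ A call at $x$ returns $\widehat G(x,\xi)$, where $\xi$ is drawn independently at each call, $\mathbb E\widehat G(x,\xi)=G(x)$ and $\mathbb E\|\widehat G(x,\xi)-G(x)\|^2\le\sigma^2$.*

Memory and arithmetic are unrestricted, and there is no linear span assumption.

**Definition 2.1** *The rate $(a,b)$ is attainable on a class of continuous operators if there are a method and a constant $\Gamma$ such that*
$$\mathbb E\operatorname{gap}(\bar x)\le\Gamma\Big(\frac{LR^2}{N^a}+\frac{(\varrho+\sigma)R}{N^b}\Big)$$
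*for all $N,R,L,\varrho,\sigma$, all finite dimensions, all $G$ in the class satisfying (1.3), and all oracles satisfying $(A_3)$. In the exact model this is required only for $\sigma=0$. In the Lipschitz model it is required only for $\varrho=0$.*

We use four known results.

**Lemma 2.1** [11] *Let $\Delta\subset\mathbb R^K$ be nonempty, compact and convex, and let $\Phi:\Delta\to\mathbb R^K$ be continuous. Then some $p\in\Delta$ satisfies $\langle\Phi(p),p'-p\rangle\ge0$ for all $p'\in\Delta$.*

**Lemma 2.2** [4, Chapters 20–23] *Let $G:H\to H$ be continuous and monotone, and let $r>0$. For every $x$, the equation $w=G(x-rw)$ has a unique solution $w=G^r(x)$. The Yosida approximation $G^r$ is $(1/r)$-Lipschitz.*

If $G$ is $n$-cyclically monotone, so is $G^r$. Indeed, for $w^i=G^r(x^i)$ and $y^i=x^i-rw^i$,
$$\sum_i\langle w^i,x^i-x^{i+1}\rangle=\sum_i\langle G(y^i),y^i-y^{i+1}\rangle+\frac r2\sum_i\|w^i-w^{i+1}\|^2\ge0 .$$

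**Lemma 2.3** [2] *Let $S$ be bounded, linear and $n$-cyclically monotone, with $n\ge3$. For every $\zeta$ in the complexification of $H$, the number $\langle S\zeta,\zeta\rangle$ lies in the closed sector $|\arg z|\le\pi/n$.*

This follows by applying (1.4) to the two cycles $x^k=\operatorname{Re}(e^{\pm2\pi ik/n}\zeta)$.

**Lemma 2.4** [17] *Let $x,u\in C$ and $g,g'\in H$. Put $z=P_C(x-g')$ and $x^+=P_C(x-g)$. Then*
$$2\langle g,z-u\rangle\le\|x-u\|^2-\|x^+-u\|^2+\|g-g'\|^2-\|z-x\|^2 .$$

## 3 Main result

In this section we construct the hard operator. Fix $n\ge2$ and $\eta\in(0,\frac14]$, and put
$$\lambda=1-\eta,\qquad\alpha=\frac{\eta^{3/2}}{102\,n^2},\qquad\kappa=\alpha^{1/\alpha},\qquad q=\frac2\kappa-1,\qquad\nu_0=\frac\kappa4 .\tag{3.1}$$
These numbers depend only on $n$ and $\eta$. Note that $\kappa^\alpha=\alpha$ and $\kappa\le\alpha\le\frac12$. For an integer $d\ge1$ put
$$K=2^d,\qquad\varepsilon=\tfrac12\lambda^{2d},\qquad\delta=\frac1{8K},\qquad R_0=\frac{2\sqrt K}{\kappa\eta}.\tag{3.2}$$
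Since $1-\eta\ge2^{-2\eta}$, we have $\varepsilon\ge\frac12K^{-4\eta}$.

Let $\Delta$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$. Repeated halving of $\{1,\dots,K\}$ produces a binary tree of intervals. Let $\mathcal V$ be the set of those intervals that have at least two elements. For $v\in\mathcal V$, write $|v|$ for its depth and $v0$, $v1$ for its left and right halves. Put
$$\omega_v=\mathbf 1_{v0}+\kappa\mathbf 1_{v1}\in\mathbb R^K .$$
For $s\in[\kappa,1]$ define
$$\varphi_0(s)=\frac{1-\kappa/s}{1-\kappa},\quad\varphi_1(s)=\frac{1-s}{1-\kappa},\quad A_0(s)=s^\alpha\varphi_0(s),\quad A_1(s)=\Big(\frac\kappa s\Big)^\alpha\varphi_1(s).$$
All four functions take values in $[0,1]$.

**Construction 3.1.**

**Step 1.** For $p\in\Delta$ and each interval $v$ of the tree, put $\mu_v=\sum_{i\in v}p_i$. For $v\in\mathcal V$ put $u_v=\langle\omega_v,p\rangle$. If $\mu_v>0$, put $s_v=u_v/\mu_v\in[\kappa,1]$. Then
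$$\mu_{v0}=u_v\,\varphi_0(s_v),\qquad\mu_{v1}=\mu_v\,\varphi_1(s_v).\tag{3.3}$$

**Step 2.** Give the root the weight $h=1$. For $j\in\{0,1\}$ put
$$h_{vj}=\begin{cases}\lambda h_vA_j(s_v)&\text{if }\mu_v>0,\\0&\text{otherwise.}\end{cases}$$

**Step 3.** Define
$$B(p)=-\sum_{v\in\mathcal V,\ \mu_v>0}\frac{h_v^2}{u_v}\,\omega_v,\qquad\Psi(p)_i=B(p)_i+\varepsilon p_i^{\,q}+2\delta i .\tag{3.4}$$

**Step 4.** For $x\in\mathbb R^K$, let $g(x)$ be the point $p\in\Delta$ such that
$$\langle\Psi(p)-x,p'-p\rangle\ge0,\quad\forall p'\in\Delta.\tag{3.5}$$
Existence and uniqueness are proved in Lemma 3.4.

**Remark 3.1** *If the weights $h_v$ were constant, $B$ would be the gradient of the convex function $-\sum_vh_v^2\log u_v$. The weights vary so slowly that the barriers absorb the resulting error on every cycle of length $n$. Step 4 is modelled on the smoothed maximum function used in lower bounds for convex minimization [10, 19]. There, a steep linear tilt forces the coordinates to be discovered one at a time. Here $B$ does almost all of this work, at a much smaller cost in distance.*

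The map $B$ is continuous on $\Delta$. Indeed, (3.3) gives $A_j(s_v)\le\mu_{vj}/(\kappa\mu_v)$, so $h_v\le\kappa^{-|v|}\mu_v$. Thus $h_v^2/u_v$ is continuous where $\mu_v>0$ and is at most $\kappa^{-2|v|-1}\mu_v$.

For a finite family of numbers, let $\operatorname{osc}$ denote its maximum minus its minimum.

**Lemma 3.1** *For $s\in[\kappa,1]$,*
$$A_0(s)^2+A_1(s)^2\le1+\alpha^2,\qquad A_1(s)\ge\varphi_1(s)^{1/\kappa}.\tag{3.6}$$
*For $s^1,\dots,s^n\in(\kappa,1)$ and $j\in\{0,1\}$,*
$$\operatorname{osc}_iA_j(s^i)\le3\alpha\operatorname{osc}_i\log s^i,\tag{3.7}$$
$$\big(\min_iA_j(s^i)\big)\operatorname{osc}_i\log\varphi_j(s^i)\le2\alpha\operatorname{osc}_i\log s^i.\tag{3.8}$$

**Proof.** The numbers $s^{2\alpha}$ and $(\kappa/s)^{2\alpha}$ lie in $[0,1]$ and have product $\alpha^2$. Their sum is therefore at most $1+\alpha^2$. Next, let $s<1$ and $r=1-\varphi_1(s)$. Then
$$s/\kappa\le1+r/\kappa\le e^{r/\kappa}\le(1-r)^{-1/\kappa}.$$
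Hence $A_1\ge\varphi_1^{1+\alpha/\kappa}\ge\varphi_1^{1/\kappa}$, because $\kappa+\alpha\le1$. At $s=1$ both sides vanish. This proves (3.6).

The substitution $s\mapsto\kappa/s$ exchanges $(\varphi_0,A_0)$ with $(\varphi_1,A_1)$, so we may take $j=0$ in the remaining claims. We have
$$0\le s^\alpha\frac{d\varphi_0}{d\log s}=\frac{\kappa^\alpha(\kappa/s)^{1-\alpha}}{1-\kappa}\le2\alpha .$$
Thus $0\le dA_0/d\log s\le3\alpha$, which gives (3.7). If $s$ and $s'$ are the smallest and the largest of the $s^i$, then
$$A_0(s)\log\frac{\varphi_0(s')}{\varphi_0(s)}\le s^\alpha\big(\varphi_0(s')-\varphi_0(s)\big)\le\int_s^{s'}t^\alpha\,d\varphi_0(t)\le2\alpha\log\frac{s'}s .$$
This gives (3.8). □

The next lemma is the heart of the paper. Its parameters do not depend on the depth $d$.

**Lemma 3.2** *The map $B$ is $n$-cyclically monotone on $\Delta$.*

**Proof.** By continuity it suffices to consider a cycle $p^1,\dots,p^n,p^{n+1}=p^1$ whose points have positive coordinates. A superscript $i$ denotes evaluation at $p^i$. Put $t_v^i=u_v^{i+1}/u_v^i$. By (3.4),
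$$\Sigma:=\sum_{i=1}^n\langle B(p^i),p^i-p^{i+1}\rangle=\sum_{v\in\mathcal V}\sum_{i=1}^n(h_v^i)^2(t_v^i-1).\tag{3.9}$$

We split each weight into a part common to the whole cycle and an excess. Put $m=1$ at the root, and
$$m_{vj}=\lambda m_v\min_iA_j(s_v^i),\qquad f_v^i=h_v^i-m_v\ge0 .$$
Put $\ell_v=\operatorname{osc}_i\log u_v^i$ and $z_v=\operatorname{osc}_i\log\mu_v^i$, so that $\operatorname{osc}_i\log s_v^i\le\ell_v+z_v$. Both $z_v$ and $f_v^i$ vanish at the root. Define nonnegative numbers $X,Z,Y,F_i$ by
$$X^2=\sum_{v\in\mathcal V}m_v^2\ell_v^2,\qquad Z^2=\sum_{v\in\mathcal V}m_v^2z_v^2,\qquad Y^2=X^2+Z^2,\qquad F_i^2=\sum_{v\in\mathcal V}(f_v^i)^2 .$$
The array $\big(m_v(\ell_v+z_v)\big)$, indexed by $(v,j)\in\mathcal V\times\{0,1\}$, has Euclidean norm at most $2Y$.

*First, we bound $Y$ by $X$.* From (3.3), (3.8) and $A_j\le1$,
$$\begin{aligned}m_{v0}z_{v0}&\le\lambda\big(m_v\ell_v+2\alpha m_v(\ell_v+z_v)\big),\\ m_{v1}z_{v1}&\le\lambda\big(m_vz_v+2\alpha m_v(\ell_v+z_v)\big).\end{aligned}$$
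Every element of $\mathcal V$ other than the root equals $vj$ for exactly one pair $(v,j)$. Minkowski's inequality over these pairs gives
$$Z\le\lambda(1+4\alpha)Y\le(1-\eta/2)Y .$$
Consequently
$$X^2=Y^2-Z^2\ge\frac\eta2Y^2 .\tag{3.10}$$

*Next, we bound the excess.* We have
$$f_{vj}^i=\lambda f_v^iA_j(s_v^i)+\lambda m_v\big(A_j(s_v^i)-\min_kA_j(s_v^k)\big).$$
Minkowski's inequality, (3.6) and (3.7) yield
$$F_i\le\lambda\sqrt{1+\alpha^2}\,F_i+6\alpha Y\le(1-\eta/2)F_i+6\alpha Y .$$
Together with (3.10) and (3.1), this gives
$$F_i\le\frac{12\alpha}\eta Y\le17\alpha\eta^{-3/2}X=\frac X{6n^2}.\tag{3.11}$$

*Finally, we estimate each node in (3.9).* Fix $v$ and omit it from the notation. The numbers $\log t^i$ are the increments of $\log u^i$ around the cycle. They sum to zero, and their positive parts sum to at least $\ell$. Since $t-1-\log t\ge\frac12(\log t)_+^2$,
$$\sum_i(t^i-1)\ge\frac12\sum_i(\log t^i)_+^2\ge\frac{\ell^2}{2n}.$$
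Moreover $1-t^i\le\min\{1,\ell\}$, so
$$(m+f^i)^2(t^i-1)\ge m^2(t^i-1)-2m\ell f^i-(f^i)^2 .$$
We sum over $i$ and $v$, and apply the Cauchy–Schwarz inequality and (3.11):
$$\Sigma\ge\frac{X^2}{2n}-\sum_{i=1}^n\big(2XF_i+F_i^2\big)\ge X^2\Big(\frac1{2n}-\frac1{3n}-\frac1{36n^3}\Big)\ge0 .\qquad□$$

**Lemma 3.3** *Let $p\in\Delta$, and let $j$ be the largest index with $p_j>0$. If $j<K$, then*
$$B(p)_j+\varepsilon p_j^{\,q}\le B(p)_{j+1}\le B(p)_{j+2}\le\dots\le B(p)_K .$$

**Proof.** If $\mu_v>0$, then $\min v\le j$, so $\omega_v$ is nonincreasing on $\{j,\dots,K\}$. Every term of $B(p)$ is therefore nondecreasing on this set.

Let $w\in\mathcal V$ be the interval with $j\in w0$ and $j+1\in w1$. Then $u_w=\mu_w\ge p_j$. Follow the path from the root to $w$. At a step from $v$ to $v0$ we have $\mu_{v1}=0$, so
$$A_0(s_v)=A_0(1)=1=(\mu_{v0}/\mu_v)^{1/\kappa}.$$
At a step from $v$ to $v1$, (3.3) and (3.6) give $A_1(s_v)\ge(\mu_{v1}/\mu_v)^{1/\kappa}$. Multiplying along the path, we obtain $h_w\ge\lambda^d\mu_w^{1/\kappa}$. The term of $w$ alone gives
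$$B(p)_{j+1}-B(p)_j\ge(1-\kappa)\frac{h_w^2}{\mu_w}\ge\varepsilon\mu_w^{\,q}\ge\varepsilon p_j^{\,q}.\qquad□$$

**Lemma 3.4** *The map $g:\mathbb R^K\to\Delta$ is well defined and has the following properties.*

*(i) It is $n$-cyclically monotone.*

*(ii) For $0<\nu\le\nu_0$ and all $x,x'$, we have $\|g(x)-g(x')\|\le2(\|x-x'\|/\varepsilon)^\nu$.*

*(iii) For each $t\le K$ there is a continuous map $g_t:\mathbb R^t\to\Delta$, with values supported in $\{1,\dots,t\}$, such that $g(x)=g_t(x_1,\dots,x_t)$ whenever $|x_i|\le\delta$ for all $i\ge t$.*

*(iv) There is a point $y^\circ$ with $\|y^\circ\|\le R_0$, $y^\circ_K\le-\frac54$ and $g(y^\circ)=e_K$.*

**Proof.** The map $\Psi$ is the sum of $B$ and a convex gradient. It is therefore continuous and $n$-cyclically monotone, and (3.5) has a solution by Lemma 2.1.

Let $p,p'$ solve (3.5) for $x,x'$, and put $w=p-p'$. Since $B$ is monotone,
$$\langle x-x',w\rangle\ge\langle\Psi(p)-\Psi(p'),w\rangle\ge\varepsilon\sum_i|w_i|^{q+1}.$$
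Hölder's inequality and $\|w\|_1\le2$ give
$$\|w\|^{2q}\le\|w\|_1^{q-1}\sum_i|w_i|^{q+1}\le2^{q-1}\varepsilon^{-1}\|x-x'\|\,\|w\| .$$
Hence the solution is unique, and
$$\|w\|\le2\min\{1,\|x-x'\|/\varepsilon\}^{1/(2q-1)}.$$
As $1/(2q-1)\ge\nu_0$, (ii) follows.

For (i), let $p^i=g(x^i)$ along a cycle of length $n$. By (3.5),
$$\sum_i\langle p^i,x^i-x^{i+1}\rangle=\sum_i\langle x^i,p^i-p^{i-1}\rangle\ge\sum_i\langle\Psi(p^i),p^i-p^{i-1}\rangle\ge0 .$$

For (iii), let $p=g_t(x_1,\dots,x_t)$ solve (3.5) with $\Delta$ replaced by the convex hull of $e_1,\dots,e_t$. The argument above shows that $g_t$ is well defined and continuous. The definition of $p$ means that $\Psi(p)_i-x_i$ attains its minimum over $i\le t$ at every index in the support of $p$.

Suppose that $|x_i|\le\delta$ for all $i\ge t$, and let $i>t$. Whether or not $p_t>0$, Lemma 3.3 gives $B(p)_i\ge B(p)_t+\varepsilon p_t^{\,q}$. Hence
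$$\Psi(p)_i-\Psi(p)_t\ge2\delta\ge x_i-x_t .$$
The minimum over $i\le t$ is thus also the minimum over all $i$. So $p$ solves (3.5) on $\Delta$.

For (iv), put $y^\circ=\Psi(e_K)-(1,\dots,1)$. Then $g(y^\circ)=e_K$. At $p=e_K$ only the intervals containing $K$ contribute to $B$, and for these $u_v=s_v=\kappa$ and $h_v=\lambda^{|v|}$. Since $\sum_{k\ge0}\lambda^{2k}\le1/\eta$,
$$-\frac1{\kappa\eta}\le B(e_K)_i\le0\quad\text{for all }i,\qquad B(e_K)_K\le-1 .$$
As $\varepsilon\le\frac12$ and $2\delta K=\frac14$, we get $|y^\circ_i|\le2/(\kappa\eta)$ and $y^\circ_K\le-\frac54$. □

We now hide the coordinates by a random rotation, which is a standard device (see [24]). For a $D\times K$ matrix $U$ with orthonormal columns $U_1,\dots,U_K$, put
$$G_U(x)=U\,g(U^{\mathsf T}x),\qquad x\in\mathbb R^D .$$
This operator inherits (i) and (ii) of Lemma 3.4. It also satisfies $\|G_U(x)\|\le1$ and $G_U(Uy^\circ)=U_K$.

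**Lemma 3.5** *Let $R'>0$ and $D\ge K+10K^2R'^2/\delta^2$, and let $U$ be uniformly distributed. Suppose that a randomized procedure evaluates $G_U$ at most $K-1$ times and returns $\bar x$. Suppose also that its queries and its output have norm at most $R'$. Then*
$$\mathbb P\big(|\langle\bar x,U_K\rangle|\le\delta\big)\ge\tfrac9{10}.$$

**Proof.** Fix the random seed. By adding idle queries, we may assume that the queries are $x^1,\dots,x^{K-1}$, and we write $x^K=\bar x$. Let $\tilde x^1,\dots,\tilde x^K$ be the points produced when the $t$-th query is answered instead by
$$U\,g_t\big(\langle\tilde x^t,U_1\rangle,\dots,\langle\tilde x^t,U_t\rangle\big).$$
This answer involves only $U_1,\dots,U_t$. Hence $\tilde x^t$ is a function of $U_1,\dots,U_{t-1}$.

Given these columns, each $U_i$ with $i\ge t$ is uniform on the unit sphere of their orthogonal complement. Therefore $\mathbb E\langle\tilde x^t,U_i\rangle^2\le R'^2/(D-K)$. By Markov's inequality and a union bound, with probability at least $\frac9{10}$,
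$$|\langle\tilde x^t,U_i\rangle|\le\delta\quad\text{for all }t\le i\le K .$$
On this event, Lemma 3.4(iii) shows that the modified answers are the true values $G_U(\tilde x^t)$. By induction, $x^t=\tilde x^t$ for every $t$. □

## 4 Complexity Analysis

**Theorem 4.1** *For every integer $n\ge2$ and every $a>1$ there is $c>0$ with the following property. Under Assumption 2.1, the rate $(a,\frac12-c)$ is not attainable on the class of $n$-cyclically monotone operators, either in the exact model or in the Lipschitz model.*

**Proof.** Take $\eta=\min\{\frac14,\frac{a-1}6\}$ in (3.1), and put $c=\eta\nu_0/2$. Given $N$, let $d$ be the smallest positive integer with $K=2^d\ge40dN$. Then $N<K=O(N\log N)$. Put $R=R_0$ and
$$L_0=4K^{5\eta},\qquad\varrho_0=2K^{-2c},\qquad\sigma_0=8\varrho_0\sqrt d .$$
Since $R_0=O(\sqrt K)$ and $a\ge1+6\eta$,
$$\frac{2L_0R_0^2}{N^a}+\frac{(\varrho_0+\sigma_0)R_0}{N^{1/2-c}}\longrightarrow0\qquad\text{as }N\to\infty.\tag{4.1}$$
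We show that, in each model, every method has expected gap at least $\frac45$ on some instance with these parameters. By (4.1), this proves the theorem.

Apply Lemma 3.4(ii) with $\nu=\nu_0$, and write $t=\|x-y\|/\varepsilon$. If $t\le K^{-\eta}$, then $2t^{\nu_0}\le\varrho_0$. Otherwise $2t^{\nu_0}\le2tK^\eta\le L_0\|x-y\|$. Hence
$$\|G_U(x)-G_U(y)\|\le L_0\|x-y\|+\varrho_0 .\tag{4.2}$$
In each model, choose $R'$ to exceed both $R_0$ and the method's query radius by at least one. Then take $D$ and $U$ as in Lemma 3.5.

*The exact model.* Use $G=G_U$ with $(L,\varrho,\sigma)=(L_0,\varrho_0,0)$. The point $Uy^\circ$ belongs to $C$, so
$$\operatorname{gap}(\bar x)\ge\langle U_K,\bar x-Uy^\circ\rangle\ge\langle U_K,\bar x\rangle+\tfrac54 .\tag{4.3}$$
By Lemma 3.5, the gap is at least $1$ with probability at least $\frac9{10}$. It is always nonnegative, because $\bar x\in C$. Averaging over $U$, we find a fixed $U$ for which $\mathbb E\operatorname{gap}(\bar x)\ge\frac9{10}$.

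*The Lipschitz model.* Put $r=1/(2L_0)\le\frac18$ and $G=(G_U)^r$. By Lemma 2.2 and the observation following it, $G$ is $2L_0$-Lipschitz and $n$-cyclically monotone. We construct an unbiased oracle for $G$ that can usually be simulated by a few evaluations of $G_U$. The device is multilevel randomization [5], which was applied to proximal points in [1].

Fix $x$, and put $w^*=G(x)$ and $\Phi(w)=G_U(x-rw)$. Then $\Phi(w^*)=w^*$. By (4.2) and monotonicity,
$$\|\Phi(w)-w^*\|\le\tfrac12\|w-w^*\|+\varrho_0,\qquad\langle\Phi(w)-w^*,w-w^*\rangle\le0 .\tag{4.4}$$
Let $w_1$ be the result of applying $\Phi$ to the origin $d$ times. Since $\|w^*\|\le1$ and $\varrho_0\ge2^{-d}$, we have
$$\|w_1-w^*\|\le2^{-d}+2\varrho_0\le3\varrho_0 .$$
Continue with
$$w_{t+1}=\frac{t\,w_t+\Phi(w_t)}{t+1}.$$
All these points lie in the unit ball. By (4.4),
$$(t+1)^2\|w_{t+1}-w^*\|^2\le t^2\|w_t-w^*\|^2+\big(\tfrac12\|w_t-w^*\|+\varrho_0\big)^2 .$$
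Induction gives $\|w_t-w^*\|^2\le9\varrho_0^2/t$.

Put $W_j=w_{2^j}$ for $0\le j<d$, and $W_d=w^*$. Draw $J$ with $\mathbb P(J=j)=2^{-j}$ for $1\le j\le d$ and $\mathbb P(J=0)=2^{-d}$. The oracle returns
$$\widehat G(x,J)=\begin{cases}W_0+2^J(W_J-W_{J-1})&\text{if }J\ge1,\\W_0&\text{if }J=0.\end{cases}$$
Its mean is $W_d=G(x)$. Its variance is at most
$$\mathbb E\|\widehat G(x,J)-W_0\|^2=\sum_{j=1}^d2^j\|W_j-W_{j-1}\|^2\le54\,d\,\varrho_0^2\le\sigma_0^2 .$$
So this is an instance with $(L,\varrho,\sigma)=(2L_0,0,\sigma_0)$.

If $J<d$, the answer can be computed from at most $d+2^J$ evaluations of $G_U$, all within distance one of $x$. Moreover $\mathbb E\big[(d+2^J)\mathbf 1_{J<d}\big]\le2d$. Simulate the method in this way. Abandon the simulation and output $0$ if some call has $J=d$, or if more than $K-1$ evaluations would be needed. By a union bound and Markov's inequality, this happens with probability at most
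$$\frac NK+\frac{2dN}K\le\frac1{10}.$$
Lemma 3.5 applies to the simulation. Hence the output of the original method satisfies $|\langle\bar x,U_K\rangle|\le\delta$ with probability at least $\frac45$.

The point $y=Uy^\circ+rU_K$ lies in $C$, because $|y^\circ_K+r|\le|y^\circ_K|$. It satisfies $G(y)=U_K$. Therefore
$$\operatorname{gap}(\bar x)\ge\langle U_K,\bar x\rangle+\tfrac98 ,$$
and the gap is at least $1$ with probability at least $\frac45$. Averaging over $U$ completes the proof. □

We turn to exactly evaluated operators with
$$\|G(x)-G(y)\|\le\Lambda\|x-y\|^\nu,\quad\forall x,y\in H.\tag{4.5}$$
Let $E_n(\nu)$ be the supremum of the exponents $e$ for which some method guarantees
$$\mathbb E\operatorname{gap}(\bar x)\le\Gamma\Lambda R^{1+\nu}N^{-e}$$
for all $n$-cyclically monotone operators satisfying (4.5). Here $\Gamma$ must be independent of $N$, $R$, $\Lambda$ and the dimension.

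**Theorem 4.2** *Let $n\ge2$, $\eta\in(0,\frac14]$ and $0<\nu\le\nu_0$, with $\nu_0$ as in (3.1). There is $c_0=c_0(n,\eta)>0$ with the following property. For all $N,R,\Lambda$ and every method satisfying Assumption 2.1 with $\sigma=0$, there is an $n$-cyclically monotone operator on a Euclidean space that satisfies (4.5) and for which*
$$\mathbb E\operatorname{gap}(\bar x)\ge c_0\,\Lambda R^{1+\nu}N^{-\frac{1+\nu}2-4\eta\nu}.$$
*Consequently, for each $n$ and all sufficiently small $\nu>0$,*
$$E_n(\nu)\le\frac{1+\nu}2+\frac{124\,n^{4/3}\,\nu}{\sqrt{\log(1/\nu)}} .\tag{4.6}$$

**Proof.** Choose $K=2^d$ with $N<K\le2N$. By Lemma 3.4(ii), $G_U$ satisfies (4.5) with $\Lambda_0=4K^{4\eta\nu}$. Positive rescalings of the argument and of the values preserve both (1.4) and the ratio $\operatorname{gap}/(\Lambda R^{1+\nu})$. We may therefore assume that $(\Lambda,R)=(\Lambda_0,R_0)$.

Lemma 3.5 and (4.3) give a matrix $U$ with $\mathbb E\operatorname{gap}(\bar x)\ge\frac9{10}$. By (3.2), $\Lambda_0R_0^{1+\nu}$ is at most $N^{\frac{1+\nu}2+4\eta\nu}$ times a constant depending only on $n$ and $\eta$. This proves the first claim.

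For (4.6), take $\eta=31n^{4/3}/\sqrt{\log(1/\nu)}$, which is at most $\frac14$ for small $\nu$. Since $102^{4/3}<31^2/2$, we have $\alpha^{-4/3}\le\frac12\log(1/\nu)$. Using $\log y\le\frac3ey^{1/3}$, we obtain
$$\log\frac1{\nu_0}=\log4+\frac1\alpha\log\frac1\alpha\le2\alpha^{-4/3}\le\log\frac1\nu .$$
So $\nu\le\nu_0$, and the first claim applies. □

**Remark 4.1** *Wherever the Lipschitz operator in Theorem 4.1 is differentiable, its Jacobian is $n$-cyclically monotone, as one sees by shrinking a cycle to the point. By Lemma 2.3, the numerical range of this Jacobian lies in the sector of half-angle $\pi/n$. Theorem 4.1 therefore also rules out noise-optimal acceleration for Lipschitz operators whose Jacobians have numerical range in any fixed sector of positive angle, however thin.*

## 5 Examples

We finish with three classes on which one extragradient scheme is noise-optimal. The first shows that the exponent $1$ is attained. The second shows that Theorem 4.1 depends on the nonlinearity of the nonpotential part. Each class comes with a parameter $\gamma$.

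**Example 5.1:** $G$ is monotone, and $\gamma=0$.

**Example 5.2:** $G=S+\nabla f$, and $\gamma=1-2/n$. Here $f$ is convex and differentiable, and $S$ is bounded, linear and $n$-cyclically monotone with $n\ge3$. Only the sum is evaluated.

**Example 5.3:** $G=\nabla f$ with $f$ convex and differentiable, and $\gamma=1$.

Let $\pi_k$, $\beta_k$ and $\Theta_k$ be the Taylor coefficients of $(1-z)^{-\gamma}$, $(1-z)^{-1-\gamma}$ and $(1-z)^{-1-2\gamma}$, respectively. They are nonnegative, $\pi_0=1$, and
$$\beta_k=\prod_{j=1}^k\Big(1+\frac\gamma j\Big),\qquad\Theta_k=\prod_{j=1}^k\Big(1+\frac{2\gamma}j\Big)=\sum_{j=0}^k\pi_{k-j}\beta_j .$$
The scheme evaluates the operator at weighted means of its iterates, as is done for gradients in [8, 13]. The weights are of fractional Cesàro type, in the spirit of the summability approach to linear systems [20]. Each occurrence of $\widehat G$ below is a new oracle call.

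**Algorithm 5.1.**

**Step 0.** Choose the number $M$ of iterations. Put $x_0=0$, $k=0$, $V=\big(\sum_{j<M}\beta_j^2\big)^{1/2}$ and
$$\tau=\min\Big\{\frac1{4L},\frac R{(\varrho+\sigma)V}\Big\},$$
with the convention $R/0=\infty$.

**Step 1.** Compute
$$\hat y_k=\frac1{\Theta_k}\Big(\beta_kx_k+\sum_{j<k}\pi_{k-j}\beta_jz_j\Big),\qquad z_k=P_C\big(x_k-\tau\beta_k\widehat G(\hat y_k)\big).$$

**Step 2.** Compute
$$y_k=\hat y_k+\frac{\beta_k}{\Theta_k}(z_k-x_k),\qquad x_{k+1}=P_C\big(x_k-\tau\beta_k\widehat G(y_k)\big).$$

**Step 3.** If $k+1<M$, replace $k$ by $k+1$ and go to Step 1. Otherwise return $\bar x=\sum_{j<M}\beta_jz_j\big/\sum_{j<M}\beta_j$.

The algorithm makes $2M$ oracle calls, all at points of $C$.

**Theorem 5.1** *Assume (1.3) and $(A_3)$. In each of Examples 5.1–5.3,*
$$\mathbb E\operatorname{gap}(\bar x)\le\frac{4LR^2}{M^{1+\gamma}}+\frac{12(\varrho+\sigma)R}{\sqrt M}.$$

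For Examples 5.1 and 5.3 this recovers the known bounds (1.5) and (1.6).

**Proof.** Write $(1-z)^\gamma=\sum_jc_jz^j$. We first show that, for $u\in C$ and $0\le s<M$,
$$\sum_{k=s}^{M-1}\Big\langle G(y_k)-G(u),\sum_{j=s}^kc_{k-j}(y_j-u)\Big\rangle\ge0 .\tag{5.1}$$
For $\gamma=0$ this is monotonicity. Let $\gamma>0$. Then $c_j\le0$ for $j\ge1$, and $\sum_{j\ge1}|c_j|=c_0=1$. Put $\tilde y_k=y_k$ for $s\le k<M$, and $\tilde y_k=u$ for all other integers $k$. The left side of (5.1) is additive in $G$, so we treat $\nabla f$ and $S$ separately.

For $\nabla f$ we use the argument of Zames and Falb [25]. Put $\phi=f-f(u)-\langle\nabla f(u),\cdot-u\rangle$. The left side of (5.1) equals
$$\sum_{j\ge1}|c_j|\sum_{k\in\mathbb Z}\langle\nabla\phi(\tilde y_k),\tilde y_k-\tilde y_{k-j}\rangle\ge\sum_{j\ge1}|c_j|\sum_{k\in\mathbb Z}\big(\phi(\tilde y_k)-\phi(\tilde y_{k-j})\big)=0 .$$

For $S$, put $\zeta(t)=\sum_k(\tilde y_k-u)e^{ikt}$. By Parseval's identity, the left side equals
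$$\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big\langle S\zeta(t),(1-e^{it})^\gamma\zeta(t)\big\rangle\,dt .$$
The integrand is nonnegative by Lemma 2.3, because $|\arg(1-e^{it})^\gamma|\le\frac\pi2-\frac\pi n$. This proves (5.1).

The algorithm gives $\Theta_k(y_k-u)=\sum_{j\le k}\pi_{k-j}\beta_j(z_j-u)$. Inverting the convolution, we get
$$\sum_{j\le k}c_{k-j}\Theta_j(y_j-u)=\beta_k(z_k-u).$$
Multiply (5.1) by $\Theta_s-\Theta_{s-1}\ge0$, where $\Theta_{-1}=0$, and sum over $s$. This yields
$$\sum_{k<M}\beta_k\langle G(u),z_k-u\rangle\le\sum_{k<M}\beta_k\langle G(y_k),z_k-u\rangle.\tag{5.2}$$

Let $\hat\xi_k$ and $\xi_k$ be the oracle errors at $\hat y_k$ and $y_k$. We have
$$\frac{\beta_k^2}{\Theta_k}=\prod_{j=1}^k\Big(1+\frac{\gamma^2}{j(j+2\gamma)}\Big)\le\prod_{j\ge1}\Big(1+\frac1{j(j+2)}\Big)=2 .$$
So (1.3) and $\tau\le1/(4L)$ imply
$$\tau^2\beta_k^2\|\widehat G(y_k)-\widehat G(\hat y_k)\|^2\le\|z_k-x_k\|^2+4\tau^2\beta_k^2\big(\varrho^2+\|\xi_k\|^2+\|\hat\xi_k\|^2\big).$$
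Summing the inequality of Lemma 2.4 over $k$, we bound the right side of (5.2) by
$$\frac{R^2}{2\tau}+2\tau\sum_k\beta_k^2\big(\varrho^2+\|\xi_k\|^2+\|\hat\xi_k\|^2\big)-\sum_k\beta_k\langle\xi_k,z_k\rangle+R\Big\|\sum_k\beta_k\xi_k\Big\| .$$
This bound does not depend on $u$. The third term has mean zero, since $z_k$ is determined before the call at $y_k$. The last term has mean at most $R\sigma V$. Hence
$$\Big(\sum_{k<M}\beta_k\Big)\mathbb E\operatorname{gap}(\bar x)\le2LR^2+6(\varrho+\sigma)RV .$$
The claim now follows from
$$\sum_{k<M}\beta_k=\frac{M\beta_M}{1+\gamma},\qquad V\le\sqrt M\,\beta_M,\qquad\beta_M\ge M^\gamma.\qquad□$$

Condition (4.5) implies (1.3) with $L=\Lambda t^{\nu-1}$ and $\varrho=\Lambda t^\nu$, for every $t>0$. Taking $t=RM^{-1/2-\gamma}$ and $\sigma=0$ in Theorem 5.1 gives
$$\operatorname{gap}(\bar x)\le16\,\Lambda R^{1+\nu}M^{-\frac{1+\nu}2-\gamma\nu}.\tag{5.3}$$
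Combining Theorem 5.1 and (5.3) with Theorems 4.1 and 4.2, we obtain the following.

**Corollary 5.1** *Let $n\ge3$ be an integer, and let Assumption 2.1 hold.*

*(i) On the class of $n$-cyclically monotone operators, the largest $a$ for which $(a,\frac12)$ is attainable is $a=1$, in both the exact and the Lipschitz model. Moreover $E_n(\nu)=\frac{1+\nu}2+o(\nu)$ as $\nu\to0$.*

*(ii) On the subclass in Example 5.2, the rate $(2-\frac2n,\frac12)$ is attainable. Under (4.5), so is the exponent $\frac{1+\nu}2+(1-\frac2n)\nu$, which exceeds $E_n(\nu)$ for all sufficiently small $\nu>0$.*
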